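# Tight Bounds on Howard Policy Iteration for Deterministic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic Markov decision process (DMDP) is a finite directed graph with integer edge weights along which a controller moves forever. Under the mean-payoff objective, the controller maximizes the long-run average weight. Howard's policy iteration is a standard method for this problem.

Asadi, Chatterjee and de Raaij proved that the method can need $\widetilde\Omega(I)$ iterations on inputs of size $I$, and Zhong and Ye raised this to $2^{\Omega(\sqrt I)}$. We determine the worst case, including the constant in the exponent: it is $2^{(1+o(1))\sqrt{2I}}$. We also show that with $n$ vertices and weights of absolute value at most $W$, the worst case is $n^3W$ up to a factor polynomial in $\log(nW)$, provided that $\log W$ is at most a small power of $n$. In particular, weights in $\{-1,0,1\}$ can force $\widetilde\Omega(I^3)$ iterations.

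## 1 Introduction

**Deterministic Markov Decision Processes.** In a DMDP (Puterman, 1994), a controller repeatedly picks an edge out of the current vertex of a weighted directed graph. We study the mean-payoff objective, for which optimal control means reaching a cycle of largest mean weight.

**Motivation.** The problem can be solved in polynomial time (Karp, 1978). Nevertheless, the policy iteration algorithm of Howard (1960) is among the fastest methods in experiments (Dasdan, 2004). We ask how many iterations it can take as a function of the input size, and as a function of the largest weight.

**Previous Work on Howard's Policy Iteration.** Friedmann (2009) proved an exponential lower bound for games, and Fearnley (2010) proved one for stochastic MDPs. For discounted objectives with a fixed discount factor, the algorithm is strongly polynomial (Ye, 2011; Scherrer, 2016).

**Previous Work on DMDPs.** Hansen and Zwick (2010) forced quadratically many iterations using exponentially large weights. Asadi, Chatterjee and de Raaij (2025) forced $\Omega(n^2)$ iterations using weights $O(n^2)$, which is $\widetilde\Omega(I)$ for input size $I$. They also state the upper bound $O(n^3W)$.

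**Recent Results.** The closest work is that of Zhong and Ye (2026). They construct mean-payoff DMDPs with $n$ vertices, out-degree at most four and size $O(n^2)$ that need $2^{\Omega(n)}$ iterations. This refutes a conjecture of Hansen (2012). In our parameters, their theorem gives $2^{\Omega(\sqrt I)}$ and $W^{\Omega(1)}$ iterations, with unspecified constants in the exponents.

**Our Contributions.** We obtain the optimal exponent in both parameters. One family needs $2^{(1-o(1))\sqrt{2I}}$ iterations, and another needs $n^3W/\log^{O(1)}(nW)$. We prove matching upper bounds for all DMDPs. Table 1 compares the lower bounds.

| | Vertices | Edges | Largest weight | Size | Iterations |
|---|---|---|---|---|---|
| Hansen and Zwick | $2n$ | $O(n^2)$ | $O(n^{n^2})$ | $\widetilde O(n^4)$ | $\Omega(n^2)$ |
| Asadi et al. | $2n$ | $O(n^2)$ | $O(n^2)$ | $O(n^2\log n)$ | $\Omega(n^2)$ |
| Zhong and Ye | $n$ | $\le 4n$ | $2^{O(n)}$ | $O(n^2)$ | $2^{\Omega(n)}$ |
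| Theorem 3.1 | $\le k^{3/2}$ | $\le k^{3/2}$ | $2^{O(k)}$ | $(1+o(1))k^2/2$ | $\ge 2^k$ |
| Theorem 3.2 | $\le n$ | $\le n$ | $\le W$ | $O(n\log 2W)$ | $n^3W/\log^{O(1)}(nW)$ |

*Table 1: Lower bounds for mean-payoff DMDPs.*

**Significance.** The constant $\sqrt2$ in the exponent cannot be improved, and neither can the powers of $n$ and $W$. For the weights $O(n^2)$ used by Asadi et al., the lower bound rises from $\Omega(n^2)$ to $\widetilde\Omega(n^5)$, on sparse graphs. We do not improve the bound of Zhong and Ye as a function of the number of vertices alone.

**Technical Novelty.** We show that a Boolean circuit can steer Howard's algorithm through a prescribed sequence of cycles at a prescribed pace. The gates use only edges of weight zero. For the first result, the cycles spell out a $k$-bit counter. Keeping the counter on two disjoint cycles, as the discounted construction of Zhong and Ye does, pays for every power of two at least twice. We update a single cycle in place, moving one digit at a time into a spare register that costs only $o(k^2)$ bits. For the second result, the cycle means run through a dense set of fractions.

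Several ingredients have precedents. Our lanes descend from the deceleration lanes of Friedmann (2009), and delay gadgets also appear in Fearnley (2010), Asadi et al. (2025) and Zhong and Ye (2026). Fearnley and Savani (2015, 2016) made improvement algorithms iterate clocked circuits in stochastic MDPs and in games. The spare register uses a parity argument in the spirit of coin weighing (Lindström, 1965). Representing powers as subset sums of a small set was studied by Moulton (2001).

## 2 Preliminaries

**Deterministic Markov Decision Processes.** We use the conventions of Asadi et al. (2025). A DMDP $P=(V,E,w)$ is a directed graph with $n$ ordered vertices, $m$ edges and weights $w:E\to\mathbb Z$. Every vertex has an outgoing edge. The *size* of $P$ is
$$n+m+\sum_{e:\,w(e)\ne0}\lceil\log_2|w(e)|\rceil .$$

**Policies, Values and Potentials.** A policy $\sigma$ picks a successor $\sigma(v)$ for each vertex $v$. The run from $v$ under $\sigma$ ends in a cycle, whose mean weight is $\mathrm{val}^\sigma(v)$. The least vertex of that cycle is its *head*. The potential $\mathrm{pot}^\sigma(v)$ is the sum of $w(e)-\mathrm{val}^\sigma(v)$ along the run until it first reaches the head. For every $v$,
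$$\mathrm{pot}^\sigma(v)=w(v,\sigma(v))-\mathrm{val}^\sigma(v)+\mathrm{pot}^\sigma(\sigma(v)).\tag{1}$$
Let $\mathrm{val}(v)=\max_\sigma \mathrm{val}^\sigma(v)$. A policy is optimal if it attains this maximum at every vertex.

**Howard's Policy Iteration.** The *appraisal* of an edge $(v,u)$ is the pair
$$\big(\mathrm{val}^\sigma(u),\ w(v,u)-\mathrm{val}^\sigma(u)+\mathrm{pot}^\sigma(u)\big).$$
The policy $\mathcal B(\sigma)$ picks at every vertex an edge of lexicographically largest appraisal. Ties go to the current edge, and otherwise to the least successor. Howard's algorithm applies $\mathcal B$ until the policy stops changing. We count the applications that change it.

We need the following standard fact.

**Lemma 2.1.** *Let $\sigma'=\mathcal B(\sigma)$.*

1. *A cycle of $\sigma'$ that is not a cycle of $\sigma$ has mean greater than $\mathrm{val}^\sigma(v)$ for each of its vertices $v$.*
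2. *The pair $(\mathrm{val}^{\sigma'}(v),\mathrm{pot}^{\sigma'}(v))$ is at least the appraisal under $\sigma$ of every edge leaving $v$. Hence this pair never decreases, and it increases whenever $v$ switches.*

*Proof.* The function $\mathrm{val}^\sigma$ does not decrease along edges of $\sigma'$, so it is constant on each cycle of $\sigma'$. On an edge of $\sigma'$ along which it is constant, (1) holds with $\sigma'(v)$ in place of $\sigma(v)$ and $\le$ in place of $=$. The inequality is strict if $v$ switched. Summing around a cycle gives the first item.

It follows that $\mathrm{val}^{\sigma'}(v)\ge \mathrm{val}^\sigma(u)$ for $u=\sigma'(v)$. If equality holds, then $\mathrm{val}^\sigma$ is constant along the $\sigma'$-run from $u$, and this run ends in a cycle of $\sigma$. Summing the inequalities up to its head gives $\mathrm{pot}^{\sigma'}(u)\ge\mathrm{pot}^\sigma(u)$. The second item now follows from (1). ∎

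## 3 Overview of Results

Let $\mathcal H(I)$ be the largest number of iterations over all DMDPs of size at most $I$ and all initial policies.

**Theorem 3.1 (Main Result).** *As $I\to\infty$,*
$$2^{\sqrt{2I}\,\left(1-O(1/\sqrt{\log I})\right)}\ \le\ \mathcal H(I)\ \le\ 2I^3\,2^{\sqrt{2I}} .$$

**Theorem 3.2 (Bounded Weights).** *There is a constant $c$ such that the following holds for all integers $n\ge2$ and $W\ge1$, with $b=\lceil\log_2(2nW)\rceil$.*

1. *If $n\ge b^c$, there are a DMDP with at most $n$ vertices, at most $n$ edges and weights in $[-W,W]$, and an initial policy, from which Howard's algorithm needs at least $n^3W/b^c$ iterations.*
2. *On every DMDP with at most $n$ vertices and weights in $[-W,W]$, it performs at most $6n^3W$ iterations.*

Both lower bounds count iterations made before any optimal policy is reached. They are proved in Section 4, and the upper bounds in Section 5. Section 6 shows that the initial policy can be taken to be the usual greedy one.

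## 4 Improved Lower Bounds

### 4.1 Programs

We first describe the sequences of cycles that we can force.

A *skeleton* $H$ is a directed multigraph. We speak of its *nodes* and *arcs*, to distinguish them from the vertices and edges of the DMDP. The arcs leaving each node form a nonempty ordered list. An arc $e$ has an integer weight $w(e)$, a positive integer length $\ell(e)$ and an integer *shift* $\gamma(e)$. Weights and lengths of subgraphs are sums over their arcs. Some nodes $z$ are *marked* and have an integer *lifetime* $\tau(z)\ge1$.

A *program of order $r$* consists of a skeleton, simple cycles $C_0,\dots,C_T$ in it, and an integer *deadline* $\delta_i(v)>i$ for each node $v$ of $C_i$. The out-degrees, the number of marked nodes, the lifetimes and the absolute shifts are all at most $r$. We require six properties.

* **(P1) Detours.** For $i\ge1$, the cycle $C_i$ arises from $C_{i-1}$ by replacing a path $R_i$ from $u_i$ to $u_i'$ by a path $A_i$ whose inner nodes are not on $C_{i-1}$. We allow $u_i=u_i'$, in which case $R_i=C_{i-1}$ and $A_i=C_i$. In the list of $u_i$, the first arc of $A_i$ comes immediately after the first arc of $R_i$. Each arc of $A_i$ other than the first and the last has $\gamma>0$, or has $\gamma=0$ and $w\ge0$.

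* **(P2) Means.** The numbers $\lambda_i=w(C_i)/\ell(C_i)$ satisfy $\lambda_0<\dots<\lambda_T<0$.

* **(P3) Deadlines.** Each arc $(u,v)$ of $C_i$ has shift $\delta_i(u)-\delta_i(v)$. The inner nodes of $R_i$ have $\delta_{i-1}=i$. The other nodes of $C_{i-1}$ have $\delta_i=\delta_{i-1}$.

* **(P4) Marks.** Each marked node $z$ of $C_i$ has $\delta_i(z)\le i+\tau(z)$. Equality holds for exactly one of them, called $z_i$. For $i\ge1$, the path $A_i$ has exactly one marked inner node, and it is $z_i$.

* **(P5) Refreshing.** An arc $e$ ending at $v$ is *refreshed at $i$* if it is the first arc of $R_i$, or if $v$ lies on $C_{i-1}$ and $\delta_{i-1}(v)+\gamma(e)\le i$. Every arc is refreshed at least once among any $r$ consecutive indices in $\{1,\dots,T\}$.

* **(P6) Circuit.** There is a circuit of $g$ NOR gates in layers $1,\dots,D$, with $D\ge2$. A gate of layer $q$ reads one or two gates of layer $q-1$, where layer $0$ means layer $D$. Starting from some assignment $\mathbf s_0$ to layer $D$, repeated passes through layers $1,\dots,D$ produce assignments $\mathbf s_1,\dots,\mathbf s_T$ to layer $D$. Each arc $e$ has a gate $y_e$ in layer $D$ that, for $i\ge1$, is true in $\mathbf s_i$ exactly when $e\in A_i$.

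By (P3), every arc of $R_i$ after the first satisfies the second condition in (P5).

Any Boolean circuit that maps states to states, with fan-in two, size $g_0$ (counting inputs and outputs) and depth $D_0$, can be put in the layered form of (P6) with $g=O(g_0D_0)$ and $D=O(D_0)$. To do so, keep every bit together with its complement. Then only AND, OR and copying are needed, and each takes two layers of NOR gates.

### 4.2 DMDP Construction

Fix a program and an integer $\Delta\ge r+3$. Put
$$J=3D+1,\qquad G=10J+30,\qquad L=6rJ\Delta,$$
and assume that $\ell(e)\ge(r+1)L$ for every arc. We build a DMDP $P$ from two gadgets.

**Links.** A *link* is a path with new inner vertices of out-degree one. A link with *height* $a$ and *base weight* $w$ has total weight $Ua+w$, where $U$ is fixed below. Its first edge has weight $0$, and the total may be distributed arbitrarily over its other edges. Unless stated otherwise, a link has $L$ edges and base weight $0$. Every edge outside the links has weight $0$.

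**Lanes.** A *lane* has vertices $x_1,\dots,x_L$, and $x_L$ is its *top*. It is attached to an *input* $x_0$, at most one *opener* $o$, and one or two *ports*. For each port $c$ we add a private path $c_{L-1}\to\dots\to c_1\to c_0=c$, called a *rail*. The vertex $x_a$ has

* a *forward* edge to $x_{a-1}$,
* a *parking* edge to $c_{a-1}$ for each port $c$, and
* an edge to $o$, if there is an opener.

The rail vertices $c_1,\dots,c_{L-1}$ of all lanes come first in the vertex order.

The DMDP has four parts.

**Gates.** There is a *clock* vertex $\kappa$, and there are four clock vertices $\alpha_q,\beta_q,\pi_q,\phi_q$ for each layer $q$. A gate of layer $q$ consists of

* a *collector* vertex, with edges to the outputs of the gates that it reads;
* a *guard lane*, whose input is the collector, with opener $\alpha_q$ and port $\pi_q$;
* a *memory lane*, with input $\phi_q$ and opener $\beta_q$, whose port is the top of the guard lane.

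The *output* of the gate is the top of its memory lane.

**Arcs.** Suppose that $e=(u,v)$ is the $j$th arc in the list of $u$. It receives a lane whose opener is the output of $y_e$. One port is $\kappa$. If $u$ has a $(j+1)$st arc, the top of that arc's lane is a second port, called the *backup*. The input is a new vertex with a link to $v$ of height $G\gamma(e)$, base weight $w(e)$ and $\ell(e)-jL$ edges. We identify the node $u$ with the top of the lane of its first arc.

Thus $e$ corresponds to a path of exactly $\ell(e)$ edges. It runs through $j-1$ backup rails, the lane of $e$ and its link. We use the same names for paths of $H$ and the corresponding paths of $P$. By (P3), the shifts on $C_i$ sum to zero, so $C_i$ has mean $\lambda_i$ in $P$.

**Timers.** Each marked node $z$ has a *timer*. This is a lane without opener and of length $J\Delta$ in place of $L$. Its input is a new vertex with a link to $z$ of height $-G\tau(z)$. Its port is a new vertex with a link to $\kappa$ of height $10-G$. For $1\le j\le J$, its vertex $x_{j\Delta}$ is called *tap $j$*.

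**Clocks.** Each clock $K$ has a link of height $10j+\mathrm{rk}_j(K)$ to tap $j$ of every timer. We set $\mathrm{rk}_j(\kappa)=7$ for $j<J$ and $\mathrm{rk}_J(\kappa)=3$. The other ranks are:

| $j$ | $\alpha_q$ | $\beta_q$ | $\pi_q$ | $\phi_q$ |
|---|---|---|---|---|
| $3q-2$ | 1 | 5 | 0 | 6 |
| $3q-1$ | 0 | 0 | 0 | 3 |
| $3q$ | 0 | 0 | 5 | 6 |
| otherwise | 0 | 0 | 2 | 4 |

The number of edges of $P$, which also bounds its number of vertices, is
$$N=O\big(\ell(H)+(g+rD^2)L\big).\tag{2}$$
Finally, put
$$U=5\Big(\sum_{e\in H}|w(e)|+\lceil N|\lambda_0|\rceil\Big).\tag{3}$$
Besides one link for each arc, there are $O(rD^2)$ links. All heights have absolute value at most $rG$.

### 4.3 Policies

Every policy in our analysis has a single cycle, which is one of the $C_i$. Write its mean as $-\mu$, so that $\mu>0$, and write $h$ for its potential. Then $\mathcal B$ maximizes $w(v,u)+\mu+h(u)$ at each vertex $v$.

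**Levels.** To each vertex that is not inside a link we give an integer *level*. Along the policy, the level drops by the height of each link traversed and is constant on all other edges. This determines the levels up to a common constant, because the heights on the cycle sum to zero. An outgoing edge or link *offers* the level of its end, plus its height if it is a link.

By (1) and (3), up to a common constant, $h(v)$ is within $U/5$ of $U$ times the level of $v$. Likewise, an appraisal is within $2U/5$ of $U$ times the level offered. Therefore:

* every vertex chooses an option that offers the highest level;
* a vertex of higher level than another has a potential that is larger by more than $L\mu$.

**States of a Lane.** A lane vertex is *parked* if it uses a parking edge. The *front* of a lane is the largest $a\ge1$ such that $x_a$ is not parked, or $0$ if there is none. A lane is

* *open* if all its vertices point forward;
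* *closed* if its top is parked;
* *tidy* if no $x_a$ with $a\ge2$ points forward to a parked $x_{a-1}$.

**Lemma 4.1.** *Consider a tidy lane. Let $p$ be the largest potential of its ports, and put $h(o)=-\infty$ if it has no opener. After one application of $\mathcal B$, the lane is tidy and the following hold.*

* **(L1)** *If $h(o)<p$, the front has grown by at most one.*
* **(L2)** *If $h(o)<p$ and $h(x_0)<p$, the front is $0$. We say that the lane is reset.*
* **(L3)** *If $h(x_0)>\max(p,h(o))$ and $x_1,\dots,x_{a-1}$ pointed forward, then $x_1,\dots,x_a$ point forward. In particular, under this inequality an open lane stays open.*
* **(L4)** *If $h(o)>p+L\mu$ and $h(x_{a-1})>h(o)$ for all $a$, the lane is open.*

*Proof.* At $x_a$, the forward edge has appraisal $\mu+h(x_{a-1})$. The best parking edge has appraisal $a\mu+p$, and the edge to the opener has appraisal $\mu+h(o)$.

Suppose that $a\ge2$ and $x_{a-1}$ is currently parked. The forward edge of $x_a$ is then no better than its best parking edge. By tidiness it is not the current edge, and it loses ties to rail vertices. So it is not chosen. This gives (L1).

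Suppose instead that $x_{a-1}$ switches to a parking edge. Then $h(x_{a-1})<(a-1)\mu+p$, so again $x_a$ does not choose its forward edge. Together, the two cases show that the lane stays tidy.

For (L2), consider $x_a$ where $a=1$ or $x_{a-1}$ is not parked. By tidiness, taking the forward edge and then following the policy reaches $x_0$ or $o$ within $a$ edges. Its appraisal is therefore below $a\mu+p$, and $x_a$ parks. The remaining vertices park by the first case above.

Under the hypothesis of (L3), the forward edge of $x_{a'}$ has appraisal $a'\mu+h(x_0)$ for each $a'\le a$, which is the unique maximum. Finally, (L4) is immediate from the three appraisals. ∎

**States of Nodes and Gates.** A node *follows* its arc $e$ if the lane of $e$ is open, the tops of its earlier lanes are parked on their backup rails, and its later lanes are closed. A node is *idle* if all its lanes are closed. If a lane of a node and all its later lanes are closed, then the run from its top reaches $\kappa$ without using a link. That top therefore has the level of $\kappa$.

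A layer is *at rest* if its guard lanes are closed and each of its memory lanes is open or closed. A gate then *stores* true if its memory lane is open, and false otherwise.

Let $R_0$ be empty. For $1\le i\le T+1$, a policy is *$i$-initial* if all lanes are tidy and:

* the nodes of $C_{i-1}$ follow the arcs of $C_{i-1}$, the inner nodes of $R_{i-1}$ follow the arcs of $R_{i-1}$, and all other nodes are idle;
* every clock uses its link to tap $1$ of the timer of $z_{i-1}$, and this timer has front $\Delta+1$;
* all layers are at rest, and layer $D$ stores $\mathbf s_{i-1}$.

We start the algorithm at a $1$-initial policy in which all closed arc lanes and gate lanes, and all timers except that of $z_0$, have front $0$.

### 4.4 Howard's Algorithm on $P$

**Intuition.** The DMDP has cycles far better than every $C_i$, but they pass through closed lanes. Left alone, a closed lane opens by at most one vertex per iteration, and it is reset before it finishes. An opener, in contrast, can open a whole lane in two iterations. This lets the circuit select the next detour.

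The levels of the clocks rise steadily. A node on the cycle stays above them until its deadline. After it leaves the cycle, the clocks overtake it and reset its lanes. Each detour starts a new timer, which drives the clocks during the next phase.

**Formal Argument.** The next lemma describes the run.

**Lemma 4.2.** *The run begins with phases $1,\dots,T$. Phase $i$ starts with an $i$-initial policy and is followed by an $(i+1)$-initial policy. It satisfies the following assertions.*

1. *The phase consists of ticks $1,\dots,J$. In tick $j$, every clock uses tap $j$ of the timer of $z_{i-1}$, and this tap leads forward to the timer's input. Ticks $j<J$ contain exactly $\Delta$ policies each, and tick $J$ contains at most $2\Delta$.*
2. *Outside ticks $3q-2,3q-1,3q$, layer $q$ is at rest and keeps its stored values. After these ticks, each of its gates stores the NOR of the values it reads. Hence layer $D$ stores $\mathbf s_i$ in tick $J$.*
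3. *From the second policy of the phase to the first policy of tick $J$, the nodes of $C_{i-1}$ follow its arcs and all other nodes are idle.*
4. *In tick $J$, the inner nodes of $A_i$ come to follow its arcs. Then the lane of the first arc of $R_i$, open until now, is reset, and $u_i$ follows the first arc of $A_i$. Closed lanes of arcs outside $A_i$ stay closed. Up to that reset, $C_{i-1}$ remains a cycle of the policy. The nodes of $C_{i-1}$ other than $u_i$ follow their arcs throughout.*

*Moreover, the lane of an arc refreshed at $i<T$ is reset in tick $J$ of phase $i$ or in the first step of phase $i+1$.*

*Proof.* We use one induction along the run. Assume that the description holds up to the current policy, which lies in tick $j$ of phase $i$. We draw two consequences and then check each assertion for the next step. Tidiness is preserved by Lemma 4.1.

**The Cycle and the Levels.** The description gives the policy the cycle $C_{i-1}$, or $C_i$ after the reset in Assertion 4. The nodes of $C_{i-1}$ lead to this cycle, as do the inner nodes of $R_{i-1}$ in the first policy. Clocks lead to $z_{i-1}$, and idle nodes lead to $\kappa$.

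Some layer is at rest, because $D\ge2$. So a run inside the gates ends at a clock other than $\kappa$. In tick $J$, a run starting on $A_i$ either follows $A_i$ to its end or leaves it and reaches a clock. All remaining vertices lead to vertices already considered. Hence the cycle is unique.

By (P3), we can normalize the levels so that each node $v$ of $C_{i-1}$ has level $G\delta_{i-1}(v)\ge iG$ throughout the phase. In the first policy, the inner nodes of $R_{i-1}$ have level $(i-1)G$. By (P4), the input of the timer of $z_{i-1}$ has level $(i-1)G$. So a clock $K$ has level
$$b_j+\mathrm{rk}_j(K),\qquad\text{where } b_j=(i-1)G+10j .$$
This lies strictly between $(i-1)G$ and $iG$. We call the level of any vertex minus $b_j$ its *rank*. Vertices of gates have rank at most $6$.

**Closed Lanes.** Consider an arc lane or gate lane that the description requires to stay closed. It had front $0$ at some time during the last $r+2$ phases, including the current one, and it has been closed since. For arc lanes, this follows from (P5), the last sentence of the lemma and the choice of starting policy. For gate lanes, it follows from the resets in the proof of Assertion 2.

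We check below that (L1) applies to such a lane at every step. Its front is therefore at most $(r+2)(J+1)\Delta<L$ after the next step, and it stays closed.

**Proof of Assertion 1.** The port of every timer has level
$$p^*=b_j+\mathrm{rk}_j(\kappa)+10-G,$$
and $(i-2)G<p^*<(i-1)G$. A tap of level at most $p^*$ offers a clock at most $p^*+10J+7\le b_j-6$. No clock chooses such a tap.

Let $z\ne z_{i-1}$ be marked, and in tick $J$ assume also that $z\ne z_i$. There are two cases.

* If $z$ is idle, its timer's input has level at most $p^*-10$.
* Otherwise, $z$ lies on $C_{i-1}$, or this is the first policy and $z$ is an inner node of $R_{i-1}$. By (P4) and $\tau(z)\ge1$, the input has level at most $(i-2)G$.

In both cases all taps of this timer have level at most $p^*$, and (L2) resets it.

The input of the timer of $z_{i-1}$ has level $(i-1)G>p^*$. By (L1) and (L3), its front advances by exactly one per step until the timer is open. Its taps up to the front have level $(i-1)G$, and its other taps have level $p^*$. Ranks of clocks lie in $\{0,\dots,7\}$, so every clock chooses the last tap that the front has reached. Thus each tick $j<J$ contains $\Delta$ policies.

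Number the policies of tick $J$ from $0$. The timer of $z_i$ has front $0$ in policy $0$. By (L1), its taps are all parked in policies $0,\dots,\Delta-1$. The proof of Assertion 4 shows that from policy $r+2$ on, $z_i$ has level $G\delta_i(z_i)$. Its timer's input then has level $iG$, and (L3) advances the front at every step.

So the front first equals $\Delta$ in a policy whose number lies between $\Delta$ and $\Delta+r+2$. In that policy, tap $1$ offers every clock a level above $iG$. All clocks move to it, and the front becomes $\Delta+1$. This ends tick $J$ after at most $2\Delta$ policies.

**Proof of Assertion 2.** Outside its three ticks, a guard lane of layer $q$ has an opener of rank $0$ and a port of rank $2$. So (L1) applies, and its top has rank $2$. For a memory lane, the opener, port and input then have ranks $0,2,4$. It stays open by (L3) or closed by (L1). The output has rank $4$ if the gate stores true, and rank $2$ if it stores false.

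Now consider a gate of layer $q$ during its three ticks. Layer $q-1$ is at rest, so the collector has rank $2$ or $4$. After the first step, its rank is $4$ exactly when some gate it reads stores true.

*Tick $3q-2$.* For the guard lane, the port has rank $0$, the opener has rank $1$ and the input has rank at least $2$. For the memory lane, the port has rank at most $4$, the opener has rank $5$ and the input has rank $6$. The potentials of the clocks are constant during the tick. By Lemma 2.1, after one step every vertex of either lane has potential at least $\mu+h(o)$, where $o$ is the opener of that lane. So (L4) opens both lanes in the second step, and (L3) keeps them open.

*Tick $3q-1$.* The guard lane stays open by (L3). The port of the memory lane therefore has the rank of the collector, while its input has rank $3$ and its opener has rank $0$. If the collector has rank $4$, then (L2) resets the memory lane. If the collector has rank $2$, then (L3) keeps it open.

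*Tick $3q$.* The port of the guard lane has rank $5$, so (L2) resets that lane. The port of the memory lane has rank $2$, $4$ or $5$. This is strictly between the ranks $0$ and $6$ of its opener and its input. By (L3) and (L1), the memory lane keeps its state.

**Proof of Assertion 3.** In ticks $j<J$, the port $\kappa$ has rank $7$, which exceeds the rank of every gate output. So (L1) applies to all arc lanes, and idle nodes stay idle.

Suppose that a node of level at least $iG$ follows an arc. The input of that arc's lane has the same level, while its opener and ports have levels below $iG$. By (L3) the lane stays open. The tops of the earlier lanes stay parked, and they prefer their backups to $\kappa$. So the node keeps following the arc.

In the first policy of phase $i\ge2$, each node $v$ of $C_{i-2}$ has level $G\delta_{i-2}(v)$. Consider an arc refreshed at $i-1$ by the second condition of (P5). Its input has level at most $(i-1)G$, which is below the level of $\kappa$. So (L2) resets its lane. This covers all arcs of $R_{i-1}$ after the first, so the inner nodes of $R_{i-1}$ become idle.

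**Proof of Assertion 4.** In tick $J$, the clock $\kappa$ has rank $3$. The openers of the arcs of $A_i$ have rank $4$, and those of all other arcs have rank $2$. So (L1) applies to the lanes of arcs outside $A_i$. As in Assertion 3, nodes other than $u_i$ that follow an arc and have level at least $iG$ keep following it.

Let $e_1,\dots,e_p$ be the arcs of $A_i$, and let $e_0$ be the first arc of $R_i$. By (P1), the top $x$ of the lane of $e_1$ is the backup of the lane of $e_0$. Call a policy *complete* if the run from $x$ follows $A_i$ to $u_i'$.

In an incomplete policy, this run leaves $A_i$ in a lane belonging to some node $v$. It then reaches a clock without using a link. The level at the point of departure is below $iG<G\delta_i(v)$. By (P3), the level of $x$ is below $G\delta_i(u_i)$, which is the level of $u_i$. So (L3) keeps the lane of $e_0$ open, the earlier tops at $u_i$ keep their backups, and the cycle does not change.

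We claim that one of the policies $0,\dots,r+2$ is complete. Suppose that policies $0,\dots,r+1$ are not. Up to policy $r+2$, all openers of arcs of $A_i$ then have the same constant potential $\theta=h(\phi_D)+L\mu$.

By Lemma 2.1, from policy $1$ on, every vertex in the lanes of $e_1,\dots,e_p$ has potential above $\theta$. By the same lemma, this bound passes back along one backup rail per step. So from policy $r$ on, it holds for all earlier tops at the inner nodes of $A_i$, including these nodes themselves.

For $1<a<p$, the link of $e_a$ has nonnegative weight by (P1) and (3). Since $\mu>0$, the input of its lane has potential above $\theta$ from policy $r$ on. The same holds for $e_p$, whose input has level above $iG$ by (P3). The ports of these lanes have rank $3$. Hence (L4) makes the lanes of $e_2,\dots,e_p$ open in policy $r+1$. In the same step, the earlier tops at the inner nodes choose their backups, because $\theta>h(\kappa)$.

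Now the input of the lane of $e_1$ has level $G\delta_i(u_i)$. By (L4), policy $r+2$ is complete, which proves the claim.

In the first complete policy, each inner node $v$ of $A_i$ follows its arc and has level $G\delta_i(v)$. Let $x'$ be the input of the lane of $e_0$. The paths from $u_i$ to $x$ and to $x'$ have equal length and weight $0$. Summing (1) along the rest of $C_i$ gives
$$h(x)-h(x')=w(C_i)-\lambda_{i-1}\ell(C_i)>0,$$
where the inequality is (P2). So (L2) resets the lane of $e_0$, and all its vertices park on the rail to $x$. The lane of $e_1$ stays open by (L3).

Thus $u_i$ follows $e_1$ by policy $r+3\le\Delta$, which is still in tick $J$. It keeps doing so by the argument of Assertion 3. Together with Assertions 1 and 2, this shows that the policy after tick $J$ is $(i+1)$-initial. ∎

No policy before the last tick of phase $T$ is optimal, because its only cycle has mean below $\lambda_T$. This gives the following.

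**Corollary 4.3.** *Howard's algorithm needs at least $T\Delta$ iterations to reach an optimal policy of $P$.*

### 4.5 A Binary Counter

A counter with weights proportional to $1,2,\dots,2^{k-1}$ costs about $k^2/2$ bits. The next lemma provides a much cheaper register that can stand in for any one of its digits.

**Lemma 4.4.** *Let $s\ge2$ and $d=\binom{2s}{s}$, and let $y_0,\dots,y_{d-1}$ be integers. There is a list of $4^s$ integers, each of absolute value at most $\sum_t|y_t|$, such that $2^sc\,y_t$ is the sum of a sublist for every $t$ and every integer $0\le c\le2^{s-1}$.*

*Proof.* Let $F_0,\dots,F_{d-1}$ be the $s$-element subsets of $\{1,\dots,2s\}$. For $v\in\{-1,1\}^{2s}$, put $\chi_t(v)=\prod_{j\in F_t}v_j$. The list consists of the numbers $\sum_t y_t\chi_t(v)$.

Given $t$ and $c$, choose $c$ of the $2^{s-1}$ sign patterns on $F_t$ that have product $1$. Take all vectors $v$ that extend one of them. Over these vectors, $\chi_t$ sums to $2^sc$. For $t'\ne t$, flipping a coordinate in $F_{t'}\setminus F_t$ preserves this set of vectors and negates $\chi_{t'}$. So $\chi_{t'}$ sums to $0$. ∎

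*Proof of the lower bound in Theorem 3.1.* For integers $s\ge2$ and $f\ge1$, put
$$d=\tbinom{2s}{s},\quad k=d(s-1)f,\quad B=2^{k/d},\quad \rho=2^{s+1}d,\quad \Lambda=\rho\,2^{k+1}.$$

**The Skeleton.** A *register* for a list of integers is a chain of nodes with one pair of parallel arcs for each entry $\xi$. The two arcs have shift $0$ and weights $\max(0,-\xi)$ and $\max(0,-\xi)+\xi$, both nonnegative. A traversal selects a sublist, and its weight is the sum of that sublist plus a fixed offset.

For $0\le t<d$, let $X_t$ be the register for the numbers $\rho B^t2^j$ with $0\le j<k/d$. It has offset $0$ and represents digit $t$ of a number in base $B$. Call its first node $a_t$ and its last node $b_t$.

For each $0\le j<f$, apply Lemma 4.4 to the numbers $y_t=2dB^t2^{(s-1)j}$. Let $Z$ be the register for all these lists together. Call its first node $z$, its last node $z'$ and its offset $\nu$.

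Every integer $0\le c\le B$ can be written with $f$ digits in base $2^{s-1}$, if the top digit may equal $2^{s-1}$. So $Z$ can select the sum $\rho B^tc$ for every $t$ and every such $c$. Since $d\ge4^s/(2\sqrt s)$, the number of pairs in $Z$ is
$$n_Z=4^sf=O(k/\sqrt s).$$

Add nodes $c_0,\dots,c_{d-1}$ and the following arcs for $0\le t<d$. Subscripts of nodes and registers are taken modulo $d$. The three arcs leaving $b_{t-1}$ are ordered as listed.

| Arc | Shift | Weight |
|---|---|---|
| $b_{t-1}\to c_t$ | $2d-2$ | $2t-\Lambda$ |
| $b_{t-1}\to z$ | $2d-3$ | $2t+1-\Lambda-\nu$ |
| $b_{t-1}\to a_t$ | $-2$ | $0$ |
| $c_t\to a_t$ (two arcs) | $0$ | $0$ and $\rho B^t$ |
| $z'\to a_{t+1}$ | $-1$ | $0$ |

Mark $z$ with lifetime $1$ and each $a_t$ with lifetime $2d-1$. Put $r=2d$ and $\Delta=r+3$. Every arc has length $\ell_0=(r+1)L$, except that $b_{t-1}\to c_t$ is longer by $n_Z\ell_0$ and $b_{t-1}\to z$ is longer by $(k/d+1)\ell_0$.

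**The Cycles.** Let $T=2d(2^k-1)$. Write an index $0\le i\le T$ as $i=2(xd+t)+\varepsilon$, with $0\le t<d$ and $\varepsilon\in\{0,1\}$. Let $x_t$ be digit $t$ of $x$ in base $B$. Let $\eta_t\in\{0,1\}$ be the carry into that digit when $1$ is added to $x$, with $\eta_0=1$.

If $\varepsilon=0$, the cycle $C_i$ traverses $X_0,\dots,X_{d-1}$ in cyclic order. It goes from $b_{t-1}$ to $a_t$ through $c_t$, using the arc of weight $\rho B^t\eta_t$. Between all other consecutive registers it uses the direct arc. The registers $X_{t'}$ with $t'<t$ hold the digits of $x+1$, and the others hold the digits of $x$.

If $\varepsilon=1$, we obtain $C_i$ from $C_{i-1}$ by replacing the part from $b_{t-1}$ to $a_{t+1}$ with a path through $Z$ that selects the sum $\rho B^t(x_t+\eta_t)$.

Each step replaces a path from some $b_{t-1}$ to $a_{t+1}$ and moves to the next arc in the list of $b_{t-1}$. Apart from its first and last arcs, a detour contains only register arcs and at most one arc of shift $2d-2$. So (P1) holds.

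All the cycles have length $(k+d+1+n_Z)\ell_0$, and
$$w(C_i)=\rho(x+1)+2t+\varepsilon-\Lambda .$$
This is negative and strictly increasing in $i$, so (P2) holds.

On $C_i$, give the nodes of $X_{t+j}$ the deadline $i-\varepsilon+2j+1$, for $\varepsilon\le j<d$. Give $c_t$ or the nodes of $Z$, whichever is present, the deadline $i+1$. Comparison with the table gives (P3). Property (P4) holds with $z_i=a_{t-1}$ if $\varepsilon=0$ and $z_i=z$ if $\varepsilon=1$.

Among any $2d$ consecutive indices, every arc or its parallel twin lies on some $R_i$. Twins have the same shift and are never the first arc of $R_i$, so they are refreshed together. This gives (P5).

**The Circuit.** From the triple $(x,t,\varepsilon)$ for $i$, we must compute the triple for $i+1$ and the arcs of $A_{i+1}$. All bits and carries of $x+1$ are obtained from prefix conjunctions, with $O(k\log k)$ gates and depth $O(\log k)$.

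For each fixed $(t,\varepsilon)$, every required output depends on $O(s)$ of the input bits and computed bits. For an arc of $Z$, these are the bits of one digit of $x_t+\eta_t$ in base $2^{s-1}$. Each of the $O(k)$ outputs therefore costs $2^{O(s)}$ further gates and depth $O(s)$. So (P6) holds with
$$D=O(s+\log k),\qquad g=k\,2^{O(s)}\log^{O(1)}k .$$
The circuit does not depend on the arc lengths, so $L$ is well defined.

**The Size.** Let $s=\lfloor\epsilon_0\log_2I\rfloor$ for a sufficiently small constant $\epsilon_0>0$, and consider $k=\Theta(\sqrt I)$. For large $I$, we have $ds\le\sqrt k$ and $rD^2\le\sqrt k$. By (2),
$$N\le k\,2^{O(s)}\log^{O(1)}k\le k^{3/2}.$$
By (3), every link has weight of absolute value $2^{O(k)}$. Put the whole weight of each link on a single edge.

The nonzero weights in $X_0,\dots,X_{d-1}$ are the numbers $\rho2^j$ for $0\le j<k$, each occurring once. They contribute $k^2/2+O(ks)$ to the size. At most $n_Z+O(rD^2)$ other weights are nonzero, and each contributes $O(k)$. So the size is at most
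$$\frac{k^2}{2}\Big(1+\frac{c_0}{\sqrt s}\Big)$$
for some constant $c_0$.

Choose $k$ to be the largest multiple of $d(s-1)$ for which this is at most $I$. Then $k=\sqrt{2I}\,(1-O(1/\sqrt{\log I}))$. Corollary 4.3 gives at least $T\Delta\ge2^k$ iterations. ∎

### 4.6 Enumerating Fractions

*Proof of Theorem 3.2(1).* Let $X,Y\le nW$ be powers of two, to be chosen below. Consider the integer pairs $(p,q)$ with $1\le p\le Y$ and $X\le q<2X$. For large $X$, the number of coprime pairs is at least
$$XY-\sum_{a=2}^{2X}\frac Ya\Big(\frac Xa+1\Big)\ \ge\ \Big(2-\frac{\pi^2}{6}\Big)XY-Y\ln(2X)\ \ge\ \frac{XY}{4}.$$
List the distinct ratios as $p_0/q_0>\dots>p_T/q_T$. Then $T=\Omega(XY)$.

A pair for the next ratio can be computed from the current pair in time $b^{O(1)}$. Indeed, finding a pair whose ratio lies in a given rational interval is an integer program in two variables. Integer programs with a fixed number of variables are solvable in polynomial time (Lenstra, 1983). Distinct ratios differ by at least $1/(4X^2)$, so binary search finds the next one with $O(b)$ such calls. We take $(p_i,q_i)$ to be the pairs that this procedure produces from $(Y,X)$.

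**The Program.** Let $r=3$, and take subscripts of nodes and chains modulo $3$. There are three marked nodes $a_0,a_1,a_2$, each of lifetime $2$. For each $t$ there is a chain $Z_t$ whose last node is $a_t$. It consists of pairs of parallel arcs of shift $0$:

* for $0\le j<\log_2Y$, a pair with weights $0$ and $2^j$, both of length $4L$;
* for $0\le j<\log_2X$, a pair with lengths $4L$ and $4L+2^j$, both of weight $0$.

The first arc of $a_t$ goes to the first node of $Z_{t-1}$ and has shift $1$, weight $0$ and length $4L$. The second arc goes to $a_{t+1}$ and has shift $-1$ and weight $-Y$. Its length is chosen so that the shortest cycle consisting of $a_t\to a_{t+1}$, the first arc of $a_{t+1}$ and a traversal of $Z_t$ has length $X$.

Let $C_i$ be the cycle of this form, with $t\equiv i$, that has weight $-p_i$ and length $q_i$. Then (P2) holds, and (P1) holds with $u_i=u_i'=a_i$. Give $a_{i+1}$ the deadline $i+2$ and all other nodes of $C_i$ the deadline $i+1$. This gives (P3), and (P4) with $z_i=a_{i+1}$.

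At index $i$, all arcs of $C_{i-1}$ and their twins are refreshed, which gives (P5). The procedure above yields a circuit for (P6) of size polynomial in $b$. Let $M=b^{O(1)}$ bound its number of gates and the number of arcs, for all choices of $X$ and $Y$.

**The Parameters.** Put $\Delta=\lfloor X/(288M^2)\rfloor$. Since $J\le4M$, we have $L\le72M\Delta$ and hence $4LM\le X$. So the arcs $a_t\to a_{t+1}$ also have length at least $4L$, as the construction requires.

We have $\ell(H)=O(X)$, so (2) gives $N\le c_1MX$ for a constant $c_1\ge1$. Since $\sum_e|w(e)|\le6Y$ and $|\lambda_0|=Y/X$, equation (3) gives $U=O(MY)$. Every link thus has weight of absolute value $O(M^2Y)$, and it has at least $L=\Omega(X/M^2)$ edges. Spread this weight as evenly as possible. Every edge then has absolute weight at most $\lceil c_2M^4Y/X\rceil$ for a constant $c_2\ge1$.

Let $X$ be the largest power of two with $c_1MX\le n$. Let $Y$ be the largest power of two with $c_2M^4Y\le WX$. If $n\ge b^c$ for a sufficiently large constant $c$, then $X$ is large, $Y\ge2$ and $\Delta\ge6$. The DMDP has at most $n$ edges, and its weights lie in $[-W,W]$. By Corollary 4.3, the number of iterations is at least
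$$T\Delta=\Omega(X^2Y/M^2)=\Omega(n^3W/M^9).$$
Enlarging $c$ completes the proof. ∎

## 5 Matching Upper Bounds

Both upper bounds follow from counting cycle means. The order $n^3W$ is already stated by Asadi et al. (2025). The argument below is related to the fact that, on discounted DMDPs, Howard's algorithm terminates or creates a new cycle within $n$ iterations (Scherrer, 2016).

**Lemma 5.1.** *If the simple cycles of a DMDP have $K$ distinct means, Howard's algorithm performs at most $2nK$ iterations.*

*Proof.* Let $g_t$ and $h_t$ be the value and potential after $t$ applications of $\mathcal B$. Call a set $A$ of vertices *$\lambda$-steady at $t$* if, at all times $t,\dots,t+n$, its vertices have value $\lambda$ and their successors outside $A$ have smaller values.

We claim that no vertex of such a set switches between times $t+n-1$ and $t+n$. Fix $v\in A$ and follow the policy at time $t+n$ from $v$ to the head of its cycle. This path lies in $A$ and has fewer than $n$ edges. By Lemma 2.1(1), the cycle was already present at time $t$, so its head had potential $0$ then. Applying Lemma 2.1(2) backwards along the path gives $h_{t+n-1}(v)\ge h_{t+n}(v)$. Hence $v$ does not switch.

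Consequently, $h_{t+n-1}(v)\ge w(v,u)-\lambda+h_{t+n-1}(u)$ for every edge inside $A$. So a $\lambda$-steady set contains no cycle of mean above $\lambda$.

Let $\lambda_1<\dots<\lambda_K$ be the cycle means. We show by induction on $j$ that at time $t=2n(j-1)$, every vertex satisfies
$$g_t(v)\ge\min(\lambda_j,\mathrm{val}(v)).$$
This is clear for $j=1$. Suppose that it holds for $j$ and fails for $j+1$ at a vertex $v$. Then $\mathrm{val}(v)>\lambda_j=g_{t+2n}(v)$.

By Lemma 2.1(2), values spread backwards by at least one edge per step. So every vertex reachable from $v$ has value at most $\lambda_j$ up to time $t+n$. The vertices $u$ reachable from $v$ with $\mathrm{val}(u)\ge\lambda_j$ therefore form a $\lambda_j$-steady set at $t$. This set contains a cycle of mean $\mathrm{val}(v)>\lambda_j$, a contradiction.

At time $2n(K-1)$, all values are optimal. Each class of vertices with equal value is then steady, so the algorithm stops within $n$ further steps. ∎

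*Proof of Theorem 3.2(2).* A cycle of length $q$ has one of $2qW+1$ weights. Hence $K\le\sum_{q=1}^n(2qW+1)\le3n^2W$, and Lemma 5.1 applies. ∎

*Proof of the upper bound in Theorem 3.1.* Let $b_1\ge b_2\ge\cdots$ be the numbers $\lceil\log_2|w(e)|\rceil$ for the nonzero weights, followed by zeros. Choose $j\ge0$ to minimize $s=j+b_{j+1}$. Then $b_{a+1}\ge s-a$ for all $a\ge0$. So $I\ge s(s+1)/2$, and $s\le\sqrt{2I}$.

The $j$ edges of largest absolute weight give at most $2^j$ subset sums. The subset sums of the other edges are integers in an interval of length at most $m2^{b_{j+1}}$. Cycles therefore have at most $(m+1)2^s$ different weights and at most $n$ different lengths. By Lemma 5.1, the number of iterations is at most
$$2n^2(m+1)2^s\le2I^3\,2^{\sqrt{2I}}. \qquad ∎$$

## 6 Extensions

**Policy Initialization.** Both lower bounds hold when every vertex starts with its heaviest outgoing edge. In our DMDPs, every edge leaving a vertex of out-degree at least two has weight $0$. Subdivide each edge of weight $w$ into two edges of weights $w$ and $0$. For the starting edge at a vertex of out-degree at least two, use the weights $1$ and $-1$ instead. Order the new vertices according to the order of their successors.

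The greedy policy is now our starting policy. Under each policy with a single cycle, the mean is halved and the differences between appraisals are unchanged. So the algorithm makes the same choices as in Lemma 4.2. The number of edges doubles, the size grows by $2N$, and the largest absolute weight does not grow. Both theorems are preserved after adjusting constants.

**Other Encodings and Normalizations.** The DMDPs of Theorem 3.1 have $O(I^{3/4})$ edges. The constant $\sqrt2$ is therefore unchanged if each edge is charged $O(\log I)$ further bits for its endpoints and sign. Moreover, the policies in Lemma 4.2 each have a single cycle, so (1) determines their potentials up to a constant. The lower bounds thus hold for every normalization of the potential.

## 7 Conclusion and Future Work

On mean-payoff DMDPs, the worst-case number of iterations of Howard's algorithm is $2^{(1+o(1))\sqrt{2I}}$ in terms of the size. It is $n^3W$ up to a factor polynomial in $\log(nW)$ when $\log W$ is at most a small power of $n$. Our methods do not determine the second-order term in the first exponent or the logarithmic factor in the second bound. They also leave open the optimal exponential growth rate in the number of vertices for a given out-degree.

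## References

* A. Asadi, K. Chatterjee and J. de Raaij. Lower bound on Howard policy iteration for deterministic Markov decision processes. *UAI*, 2025. arXiv:2506.12254.
* A. Dasdan. Experimental analysis of the fastest optimum cycle ratio and mean algorithms. *ACM Transactions on Design Automation of Electronic Systems* 9(4), 2004.
* J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.
* J. Fearnley and R. Savani. The complexity of the simplex method. *STOC*, 2015.
* J. Fearnley and R. Savani. The complexity of all-switches strategy improvement. *SODA*, 2016.
* O. Friedmann. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*, 2009.
* T. D. Hansen. *Worst-case Analysis of Strategy Iteration and the Simplex Method*. PhD thesis, Aarhus University, 2012.
* T. D. Hansen and U. Zwick. Lower bounds for Howard's algorithm for finding minimum mean-cost cycles. *ISAAC*, 2010.
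* R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.
* R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics* 23, 1978.
* H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8(4), 1983.
* B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin* 8, 1965.
* D. P. Moulton. Representing powers of numbers as subset sums of small sets. *Journal of Number Theory* 89, 2001.
* M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
* B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research* 41(3), 2016.
* Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research* 36(4), 2011.
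* H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
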